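\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}

\title{\bf Topological Limits of Differentiable Policies for Safe Navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy trained through a differentiable simulator responds continuously to its scene, yet safe navigation requires discontinuous choices of route. We determine the cost of this conflict for every task with a Lipschitz safety cost, a compact convex set of plans, and scenes drawn uniformly from a cube. For all but finitely many safety thresholds, the answer depends on one integer $k$, which is $1$ for a pillar in a corridor and $2$ for a ball in a three-dimensional corridor. The least failure probability of a policy with sensitivity $L$ is of order $L^{-k}$, so a policy that sees no future obstacles can complete about $L^k$ independent legs. A policy that sees the whole course can complete about $L^2$ legs if $k=1$, $L^2\log L$ if $k=2$, and $L^k$ if $k\ge3$, and no policy does better. In the same three cases, failure probability $\varepsilon$ requires the rollout Jacobian to have second moment of order $1/\varepsilon$, $\log(1/\varepsilon)$, and $1$. Safety alone can therefore force gradients to explode, even with smooth dynamics and bounded costs. We also find the exact exponential rate at which sensitivity must grow with the temperature of a log-mean-exp constraint.
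\end{abstract}

\section{INTRODUCTION}

Backpropagation through time (BPTT) trains quadrotor policies efficiently because contact-free flight is smooth \cite{zhang}. Tan et al.\ \cite{tan} recently made safety an explicit constraint in this setting, using a bounded clearance cost and log-mean-exp (LME) aggregation. They prove that primal--dual iterates approach feasibility along a subsequence, provided that the iterates stay bounded and the constraint gradient stays away from zero at infeasible and nearly infeasible parameters. Their proof is written for a fixed scene.

A deployed policy must handle all scenes at once, and then a safe policy may not exist. Slide a pillar from the left wall of a corridor to the right wall. The vehicle must first pass on the right and finally on the left, so a continuous policy collides or stalls somewhere in between. This classical observation gives no rates. It does not say how often the best policy fails, what rare failures cost in gradient variance, or how much is lost when full knowledge of the scene is replaced by local sensing.

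We answer these questions in terms of one invariant, the \emph{obstruction degree} $k$. Informally, it is the smallest dimension of a family of scenes on which no continuous policy is safe. Table~\ref{tab} gives the resulting laws. One consequence is that seeing distant obstacles can reduce the failure rate by an unbounded factor, even though they are independent of the nearby ones and have no effect on the current leg.

The contributions of this paper are as follows.
\begin{itemize}
\item We classify the optimal failure rate by sensitivity, mission length, and look-ahead (Theorem~\ref{main}). The bounds match up to constants, except for a logarithmic gap at intermediate look-ahead when $k=2$.
\item We find the optimal order of every moment $p>1$ of the rollout Jacobian at a given failure probability (Theorem~\ref{moments}).
\item We give an exact limiting formula for the feasible LME thresholds (Theorem~\ref{lme}).
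\end{itemize}
The lower bounds hold for every architecture and every training algorithm.

\begin{table}[h]
\centering
\caption{Optimal orders at sensitivity $L$. The range is the largest number of legs that can be completed with probability $1/2$. Every entry is tight up to constants.}
\label{tab}
\begin{tabular}{lccc}
\toprule
& $k=1$ (pillar) & $k=2$ (ball) & $k\ge3$\\
\midrule
Failure probability on one leg & $L^{-1}$ & $L^{-2}$ & $L^{-k}$\\
Range, no future leg visible & $L$ & $L^2$ & $L^k$\\
Range, whole course visible & $L^2$ & $L^2\log L$ & $L^k$\\
Jacobian second moment at one-leg failure $\varepsilon$ & $1/\varepsilon$ & $\log(1/\varepsilon)$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{RELATED WORKS}

\subsection{Gradient Quality in Differentiable Simulation}

Suh et al.\ \cite{suh} show that stiffness, discontinuities, and chaos can make pathwise gradients unreliable. For example, a ramp of width $\nu$ produces variance of order $1/\nu$. Later work revisits combinations of estimators \cite{onoda} and smooths contacts \cite{aditya}. These analyses begin with a stiff system or a given policy. We show that the safety requirement itself imposes stiffness on every policy that meets it.

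\subsection{Topological Obstructions in Planning and Learning}

Koditschek and Rimon \cite{kr} show that smooth navigation among obstacles must have exceptional initial states. Farber \cite{farber} counts the continuous rules that a planner needs, and Cohen, Farber, and Weinberger \cite{cfw} treat variable obstacles. These invariants do not quantify the failure probability at a given sensitivity. The closest quantitative results in learning bound the mass that a Lipschitz generator must place between disconnected modes \cite{tanielian,issenhuth}, which is analogous to our case $k=1$ with one leg.

Our one-leg arguments adapt the use of generic skeletons and radial projections in the theory of Sobolev maps \cite{white,bethuel}. The logarithm at $k=2$ in Theorem~\ref{moments} corresponds to the energy of a Ginzburg--Landau vortex \cite{bbh}.

\subsection{Correlated Choices in Repeated Tasks}

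Raz \cite{raz} discovered that failure over $m$ repetitions of a game can grow like $\sqrt m$ instead of $m$. Kindler, O'Donnell, Rao, and Wigderson \cite{korw} and Alon and Klartag \cite{ak} turned this into partitions with small surface area, and Barak et al.\ \cite{barak} extended it to unique games. Our square-root gain uses their mechanism of correlated sampling, combined with an infimal convolution as in Maurey \cite{maurey}. The geometric results concern obstructions of codimension one. To our knowledge, the laws for higher degree, the dependence on look-ahead, and the classification of general tasks are new.

\section{PROBLEM STATEMENT}

\subsection{Problem Formulation}

\paragraph{Task.}
A \emph{scene} is a uniform point $z\in\Omega=[0,1]^n$, the random numbers that generate the obstacles, start, and goal. A \emph{plan} is a point of a nonempty compact convex set $\K$ in a Euclidean space, such as a sequence of bounded commands or of waypoints. The cost $C:\Omega\times\K\to\mathbb R$ satisfies
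\[
|C(z,u)-C(z',u')|\le\Lambda\big(|z-z'|+|u-u'|\big).
\]
A plan \emph{fails} if $C(z,u)>\alpha$. For example, $C$ can be the larger of the rollout's LME clearance cost and a penalty for missing the goal. When plans are command sequences, any locally Lipschitz dynamics can be absorbed into $C$.

\paragraph{Mission and Policy.}
A mission has $m$ legs with independent scenes $z=(z_1,\dots,z_m)$. Each leg starts from a state determined by its own scene. We identify a policy with the map $\pi=(\pi_1,\dots,\pi_m):\Omega^m\to\K^m$ from scenes to executed plans, and assume that this map is Lipschitz. This covers feedback and recurrent policies. Its \emph{sensitivity} is
\[
S(z)=\max_i\|D\pi_i(z)\|,
\]
where the norm is the Euclidean operator norm. The policy has \emph{look-ahead} $h\in\{1,\dots,m\}$ if $\pi_i$ depends only on the scenes $z_j$ with $j\le i+h-1$.

Let $\varepsilon(\pi)$ be the probability that some leg fails. The optimal \emph{failure rate per leg} is
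\[
R(m,h,L)=\inf_\pi\frac1m\log\frac1{1-\varepsilon(\pi)},
\]
where the infimum is over policies with look-ahead $h$ and $S\le L$ almost everywhere.

\paragraph{Obstruction Degree.}
Divide $\Omega$ into cubes of side $1/N$, and let $G_N^j$ be the union of their $j$-dimensional faces. Define the \emph{critical levels}
\[
\alpha_j=\sup_{N\ge1}\ \inf_{\pi}\ \max_{z\in G_N^j}C(z,\pi(z)),\qquad j=0,\dots,n,
\]
where $\pi$ ranges over all one-leg policies. Then $\alpha_0\le\dots\le\alpha_n$. We assume that $\alpha$ is not one of these numbers and set
\[
k=\min\{j:\alpha<\alpha_j\}.
\]
If $\alpha<\alpha_0=\max_z\min_uC(z,u)$, a positive fraction of scenes has no safe plan. If $\alpha>\alpha_n$, some policy never fails. We study all remaining cases, $1\le k\le n$.

Throughout, $\lesssim$ and $\asymp$ hide constants that depend only on the task and on $\alpha$.

\section{SAFETY AND SENSITIVITY OF DIFFERENTIABLE POLICIES}

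Complete proofs of the three theorems are in the Appendix.

\subsection{Optimal Failure Rate}

Define
\[
M_1(L)=L^2,\qquad M_2(L)=L^2\log L,\qquad M_k(L)=L^k\quad(k\ge3).
\]

\begin{theorem}\label{main}
There is $L_0$ such that, for all $L\ge L_0$ and $1\le h\le m$,
\begin{equation}\label{law}
R(m,h,L)\asymp\min\Big\{L^{-k},\ \big(hM_k(L)\big)^{-1/2}\Big\},
\end{equation}
unless $k=2$ and $1<h<M_2(L)$. In that case the upper bound holds, and the lower bound holds after division by $\log L$.

For every $k$, the largest $m$ for which $\varepsilon(\pi)\le1/2$ is attainable has order $L^k$ when $h=1$ and order $M_k(L)$ when $h=m$.
\end{theorem}

\begin{proof}[Proof sketch]
On each leg, the policy fails on a tube of codimension $k$ and radius about $1/L$. The volume of this tube gives the first term in \eqref{law}. With look-ahead, a policy can use the other scenes to choose where each tube lies, so that the failures of different legs overlap. A Poincar\'e inequality limits this overlap in terms of the capacity of the tube, which has order $L^2/M_k(L)$. Correlated sampling among $n+1$ one-leg policies attains the limit.
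\end{proof}

\subsection{Moments of the Rollout Jacobian}

Unstable feedback can make $L$ very large, so the failure probability can be very small. The next theorem gives the price that BPTT pays for this.

\begin{theorem}\label{moments}
Fix $p>1$. For one leg and all sufficiently small $\varepsilon$,
\[
\inf_{\varepsilon(\pi)\le\varepsilon}\E S^p\asymp
\begin{cases}
\varepsilon^{1-p/k},&p>k,\\
\log(1/\varepsilon),&p=k,\\
1,&p<k,
\end{cases}
\]
with constants that also depend on $p$. If $k=1$, then for $m$ legs and look-ahead $h$,
\[
\inf_{\varepsilon(\pi)\le\varepsilon}\E S^2\asymp\frac{m^2}{h\,\varepsilon},
\]
uniformly in $m$ and $h$. If $k=m=1$, the cost $f(z)=C(z,\pi(z))$ of any such policy also satisfies $\E|\nabla f|^2\gtrsim1/\varepsilon$.
\end{theorem}

\begin{proof}[Proof sketch]
Truncate the policy to sensitivity $t$. The result fails with probability at least of order $t^{-k}$. For $t\ll\varepsilon^{-1/k}$, the truncation must therefore change the policy on a set of that size. Integrating over $t$ gives the moments.
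\end{proof}

\subsection{Feasibility of the LME Constraint}

For a one-leg policy, the large-batch limit of LME aggregation over environments is
\[
\mathrm{LME}_\kappa(\pi)=\frac1\kappa\log\E\,e^{\kappa C(z,\pi(z))}.
\]
Following \cite{tan}, we call $\kappa$ the temperature. For $b>0$, define
\[
\Phi(b)=\sup_{N\ge1}\ \inf_\pi\ \max_{0\le j\le n}\Big[\max_{z\in G_N^j}C(z,\pi(z))-jb\Big].
\]

\begin{theorem}\label{lme}
For every task and every $b>0$,
\[
\lim_{\kappa\to\infty}\ \inf_{\pi:\ S\le e^{\kappa b}}\mathrm{LME}_\kappa(\pi)=\Phi(b).
\]
In particular, meeting $\mathrm{LME}_\kappa(\pi)\le\alpha$ requires sensitivity at least $\exp\big(\kappa(\alpha_k-\alpha)/k-o(\kappa)\big)$.
\end{theorem}

\begin{proof}[Proof sketch]
A cost that cannot be avoided on $j$-dimensional families of scenes occurs with probability about $L^{-j}=e^{-\kappa jb}$. The LME therefore discounts that cost by $jb$.
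\end{proof}

\section{APPLICATIONS}

We consider three questions: which degrees occur in flight, what the bounds imply for network gradients, and how the obstruction can be removed.

\subsection{Pillars and Balls}

Take the corridor $[-1,1]\times[0,1]^q$ and a ball of radius $r<1/4$ centered at $(0,z)$, where $z\in[0,1]^q$. The case $q=1$ is a pillar seen from above. A plan is a sequence of waypoints $p_0,\dots,p_T$ in the corridor that joins the centers of its two ends with steps of length at most $3/T$. For a decreasing Lipschitz function $c$, use the cost of \cite{tan},
\[
C(z,p)=\frac1{\kappa_T}\log\Big(\frac1T\sum_{t<T}\exp\big[\kappa_T\,c\big(|p_t-(0,z)|-r\big)\big]\Big).
\]
We claim that $k=q$ whenever
\begin{equation}\label{window}
c(1/4-r)<\alpha<c(3/T-r)-\frac{\log T}{\kappa_T}.
\end{equation}

To bound $\alpha_q$, let $\gamma_z(t)$ be the polygonal path chosen by a policy. Each component of the map $(t,z)\mapsto\gamma_z(t)-(0,z)$ is nonnegative on one face of $[0,T]\times[0,1]^q$ and nonpositive on the opposite face. By the Poincar\'e--Miranda theorem, the map has a zero. In that scene, some $p_t$ with $t<T$ is within $3/T$ of the obstacle's center. Hence $\alpha_q$ is at least the right side of \eqref{window}.

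To bound $\alpha_{q-1}$, choose $o\notin G_N^{q-1}$ within $1/4$ of the center of $[0,1]^q$. For $z\in G_N^{q-1}$, set $y(z)=o-(z-o)/(4|z-o|)$, so that $|y(z)-z|\ge1/4$. Fly at constant forward speed, hold the lateral position $y(z)$ while the first coordinate is in $[-1/4,1/4]$, and interpolate linearly elsewhere. This plan is Lipschitz on $G_N^{q-1}$, so it extends to a policy, and it stays at least $1/4$ from the obstacle's center. Hence $\alpha_{q-1}\le c(1/4-r)$, and the claim follows.

For a concrete instance, rescale the corridor to $9$~m by $4.5$~m. Use the clearance function of \cite{tan} with its values $r=0.7$~m, $T=300$, and $\kappa_T=20$. Then \eqref{window} holds for $0.19<\alpha<1.28$. This interval contains the threshold $0.35$ used there. It also contains $\alpha=1>c(0)$, so our lower bounds apply to actual collisions. We make no claim that the collision rates measured in \cite{tan}, on a different scene distribution, are at this limit.

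\subsection{Network Gradients}

Our bounds concern derivatives with respect to the scene, which do not depend on how the network is parametrized. Suppose that $z$ affects the plan only through a term $Wz+v$ in the first layer. Then $D\pi=(\partial\pi/\partial v)W$, so for $k=1$
\[
\|W\|^2\ \E\|\partial\pi/\partial v\|^2\gtrsim1/\varepsilon .
\]
As the policy becomes safe, either its weights or its parameter Jacobian must diverge. Continuous reparametrized noise does not help, since the lower bounds apply to each fixed seed.

\subsection{Discrete Route Selection}

One discrete choice removes the obstruction. Lemma~\ref{heads} with $\rho=w/2$ gives $n+1$ policies of bounded sensitivity such that every scene is safe for at least one of them. This is a Lipschitz form of planning by local rules \cite{farber}. Selecting among these policies gives no failures on missions of any length.

\section{CONCLUSIONS}

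The obstruction degree determines how safe a differentiable policy can be and how large its gradients must become. Knowing the whole course extends the range by a factor of order $L$ among pillars, $\log L$ among balls, and only a constant at higher degree.

The logarithmic gap in Theorem~\ref{main} remains open. Our policies with look-ahead $h$ are built by searching over $(n+1)^h$ route sequences, and we do not know whether small networks can represent or learn them. We have also assumed independent legs and have not optimized the task-dependent constants.

\appendix
\section{Failure Rate Analysis}

We first fix notation and prove four lemmas. We then prove the three theorems in order.

\subsection{Notation and Standard Facts}

Write $M=M_k(L)$. For a one-leg policy, write $f(z)=C(z,\pi(z))$. We use the following facts.
\begin{enumerate}
\item[(F1)] A Lipschitz function is differentiable almost everywhere, and its gradient vanishes almost everywhere on each level set.
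\item[(F2)] A Lipschitz map from a subset of a Euclidean space to a closed convex subset of a Euclidean space extends to the whole space with the same constant and target. This is Kirszbraun's theorem followed by projection.
\item[(F3)] On $\Omega$, we have $\E|\varphi-\E\varphi|^p\lesssim\E|\nabla\varphi|^p$ for $p=1,2$.
\item[(F4)] For a one-leg policy, let $S^*$ be the Hardy--Littlewood maximal function of $S\one_\Omega$. Then $\E(S^*)^p\lesssim\E S^p$ for $p>1$, and $|\pi(z)-\pi(z')|\lesssim|z-z'|\,(S^*(z)+S^*(z'))$ for $z,z'$ outside a null set \cite{hajlasz}.
\end{enumerate}

Let $F:\mathbb R^n\to\Omega$ replace each coordinate by its distance to $2\mathbb Z$. This map is $1$-Lipschitz and is the identity on $\Omega$. Given $\eta>0$, let $s$ be uniform on $[0,s_0]^n$, where $0<s_0\le1$ and $\Lambda\sqrt n\,s_0\le\eta$. Define the shifted policy $\pi_s(z)=\pi(F(z+s))$. Then
\begin{equation}\label{shift}
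|C(z,\pi_s(z))-f(F(z+s))|\le\eta .
\end{equation}
For fixed $z$, the point $F(z+s)$ has density at most $(2/s_0)^n$. Hence, for every grid face $Q$ and measurable $g\ge0$,
\begin{equation}\label{average}
\E_s\int_Qg(F(z+s))\,dz\lesssim\E g .
\end{equation}
Integrals over a $j$-face use $j$-dimensional volume, or counting measure if $j=0$.

\subsection{Inequalities for One Leg}

\begin{lemma}\label{volume}
Fix $N$, $j$, and $\eta$. For every $\beta$ and every one-leg policy with $S\le L$, where $L\ge1$,
\[
\Prob_s\Big(\max_{z\in G_N^j}C(z,\pi_s(z))>\beta+2\eta\Big)\lesssim L^j\,\Prob(f>\beta).
\]
The constant may depend on $N$ and $\eta$.
\end{lemma}

\begin{proof}
Suppose that $C(x,\pi_s(x))>\beta+2\eta$ at a point $x$ of a $j$-face $Q$. The function $f$ is $2\Lambda L$-Lipschitz. By \eqref{shift}, we have $f(F(z+s))>\beta$ for all $z\in Q$ within $\eta/(2\Lambda L)$ of $x$. These points have $j$-volume $\gtrsim L^{-j}$. Apply \eqref{average} to $g=\one_{\{f>\beta\}}$, sum over the $j$-faces, and use Markov's inequality.
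\end{proof}

For the rest of this subsection, use $\alpha<\alpha_k$ to fix $\eta$ and $N$ such that every policy has cost greater than $\alpha+4\eta$ somewhere on $G_N^k$. With $j=k$ and $\beta=\alpha$, the event in Lemma~\ref{volume} is certain. Therefore
\begin{equation}\label{oneleg}
\varepsilon(\pi)\gtrsim L^{-k}\quad\text{for every one-leg policy with }S\le L,\ L\ge1 .
\end{equation}

\begin{lemma}\label{poincare}
Let $\pi$ be a one-leg policy, and let $\varphi\ge0$ be a Lipschitz function on $\Omega$ that vanishes wherever $f\ge\alpha+\eta$.
\begin{enumerate}
\item[(i)] If $S\le L$ and $L\ge2$, then $\E\varphi^2\lesssim(M/L^2)\,\E|\nabla\varphi|^2$.
\item[(ii)] If $k=1$, then $\E\varphi\lesssim\E|\nabla\varphi|$, whatever the sensitivity.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varphi_s(z)=\varphi(F(z+s))$ and $\bar\varphi=\E\varphi$. For every $s$, the choice of $N$ and \eqref{shift} give a $k$-face $Q$ and a point $x\in Q$ with $f(F(x+s))>\alpha+3\eta$. Thus $\varphi_s(x)=0$. Integrating along rays from $x$ in the convex set $Q$ gives
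\[
\int_Q\varphi_s\lesssim\int_Q|\nabla_Q\varphi_s(y)|\,|y-x|^{1-k}\,dy,
\]
where $\nabla_Q$ is the gradient within $Q$. Consequently,
\begin{equation}\label{potential}
\bar\varphi\lesssim\int_Q|\nabla_Q\varphi_s(y)|\,|y-x|^{1-k}\,dy+\int_Q|\varphi_s-\bar\varphi| .
\end{equation}
For almost every $s$, we have $|\nabla_Q\varphi_s(y)|\le|\nabla\varphi|(F(y+s))$ almost everywhere on every face. If $k=1$, the kernel in \eqref{potential} equals one. Summing over the faces, averaging by \eqref{average}, and applying (F3) proves (ii).

For (i), note that $\varphi_s$ vanishes within distance $\rho=\eta/(\Lambda L)$ of $x$. In polar coordinates,
\[
\int_{Q\setminus B(x,\rho)}|y-x|^{2-2k}\,dy\lesssim\int_{\rho\le t\le\sqrt n}t^{1-k}\,dt\lesssim M/L^2 .
\]
Applying Cauchy--Schwarz to \eqref{potential} and summing over the faces gives
\[
\bar\varphi^2\lesssim\sum_Q\int_Q\Big[\frac M{L^2}|\nabla_Q\varphi_s|^2+|\varphi_s-\bar\varphi|^2\Big].
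\]
Average over $s$ using \eqref{average}. Then (i) follows from $\E\varphi^2=\bar\varphi^2+\E|\varphi-\bar\varphi|^2$, (F3), and $M/L^2\gtrsim1$.
\end{proof}

\subsection{Construction of Policies}

\begin{lemma}\label{heads}
There are $w>0$ and $1$-Lipschitz functions $d_0,\dots,d_n\ge0$ on $\Omega$ such that
\[
\max_ad_a\ge w,\qquad\Prob(d_a<t)\lesssim t^k\quad(t>0).
\]
Moreover, for every $\rho\in(0,w/2]$ there are one-leg policies $\pi^0,\dots,\pi^n$ such that $\pi^a$ is safe wherever $d_a\ge\rho$ and
\[
\|D\pi^a\|\lesssim1/\max(\rho,d_a).
\]
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $\alpha_{k-1}<\alpha-2\eta$, and then $N$ with $2\Lambda\sqrt n/N\le\eta$. Fix a policy $\bar\pi$ whose cost is at most $\alpha-2\eta$ on $G_N^{k-1}$. Set $w=1/(2(n+1)N)$.

For $y\in\mathbb R^n$, let $o_l$ be a point of $(\mathbb Z+\frac12)/N$ nearest to $y_l$. Let $d(y)$ be the $k$-th smallest of the numbers $|y_l-o_l|$. Then $d$ is $1$-Lipschitz and at most $1/(2N)$. Define
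\begin{equation}\label{round}
\Psi(y)_l=o_l+\frac1{2N}\clip\Big(\frac{y_l-o_l}{\max(\rho,d(y))},-1,1\Big).
\end{equation}
When $y_l\in\mathbb Z/N$, both choices of $o_l$ give $\Psi(y)_l=y_l$, so $\Psi$ is continuous. It moves each coordinate by at most $1/(2N)$, and $\|D\Psi\|\lesssim1/\max(\rho,d)$. If $d(y)\ge\rho$, at most $k-1$ coordinates of $\Psi(y)$ lie outside $\mathbb Z/N$.

For $a=0,\dots,n$ and $z\in\Omega$, let $y=z+2aw(1,\dots,1)$. Put $d_a(z)=d(y)$ and $\pi^a(z)=\bar\pi(z')$, where $z'$ is $\Psi(y)$ with each coordinate clipped to $[0,1]$. We have $|z'-z|\le2\sqrt n/N$. If $d_a(z)\ge\rho$, then $z'\in G_N^{k-1}$, and so $C(z,\pi^a(z))\le\alpha-\eta$.

The event $d_a<t$ requires $k$ coordinates with $|y_l-o_l|<t$, so it has probability at most $\binom nk(2Nt)^k$. Finally, each coordinate $l$ satisfies $|y_l-o_l|<w$ for at most one of the $n+1$ values of $a$. Some $a$ therefore has no such coordinate, and for that value $d_a(z)\ge w$.
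\end{proof}

For later use, the tail bound on $d_a$ implies
\begin{equation}\label{tail}
\E\max(\rho,d_a)^{-p}\lesssim1+\int_\rho^1t^{k-p-1}\,dt .
\end{equation}
The next lemma combines the policies $\pi^a$ so that different legs tend to change route on the same scenes.

\begin{lemma}\label{race}
Fix $\rho$ and the policies of Lemma~\ref{heads}. Let $\chi_0,\dots,\chi_n:\Omega\to[0,1]$ be continuous, with $\max_a\chi_a=1$ and $\chi_a=0$ wherever $d_a<\rho$. Suppose that measurable functions $K_a\ge0$ satisfy
\[
\chi_a(z')\le\chi_a(z)+K_a(z)|z-z'|\quad(z,z'\in\Omega),\qquad\sum_a\E K_a^2\le I,
\]
where $I>0$. Then for every $h\ge1$ and $\delta>0$ there are an $h$-leg policy with $S\lesssim1/\rho+1/\delta$ and a set $A\subset\Omega^h$ such that
\[
\Prob(A)\ge\exp\big(-2\delta\sqrt{hI}\big).
\]
On $A$, no leg fails and $S\lesssim1/\rho$ almost everywhere.
\end{lemma}

\begin{proof}
For $\sigma\in\{0,\dots,n\}^h$ and $z\in\Omega^h$, define
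\[
P_\sigma(z)=\prod_i\chi_{\sigma_i}(z_i)^2,\qquad\bar P_\sigma(z)=\max_{z'\in\Omega^h,\ |z'-z|\le\delta}P_\sigma(z').
\]
Draw independent standard exponential variables $X_\sigma$. Give $z$ the \emph{label} $\sigma$ if
\[
P_\sigma(z)/X_\sigma>\bar P_\tau(z)/X_\tau\quad\text{for all }\tau\ne\sigma .
\]
If $z$ and $z'$ had labels $\sigma\ne\tau$ and $|z-z'|\le\delta$, we would obtain the contradiction
\[
P_\sigma(z)/X_\sigma>P_\tau(z')/X_\tau>P_\sigma(z)/X_\sigma .
\]
Thus labels are unique, and points with different labels are more than $\delta$ apart. A fixed $z$ receives a label with probability
\begin{equation}\label{label}
\sum_\sigma\frac{P_\sigma(z)}{P_\sigma(z)+\sum_{\tau\ne\sigma}\bar P_\tau(z)}\ge\frac{\sum_\sigma P_\sigma(z)}{\sum_\tau\bar P_\tau(z)} .
\end{equation}

For any $\xi>0$, Cauchy--Schwarz gives
\[
(\chi+Kt)^2\le(\chi^2+K^2/\xi)(1+\xi t^2)\le(\chi^2+K^2/\xi)\,e^{\xi t^2}.
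\]
Apply this to each factor of $P_\tau(z')$ with $t=|z_i'-z_i|$. Since $\sum_a\chi_a^2\ge1$,
\begin{align*}
\sum_\tau\bar P_\tau(z)
&\le e^{\xi\delta^2}\prod_i\sum_a\Big(\chi_a(z_i)^2+\frac{K_a(z_i)^2}\xi\Big)\\
&\le\exp\Big(\xi\delta^2+\frac1\xi\sum_{i,a}K_a(z_i)^2\Big)\sum_\sigma P_\sigma(z).
\end{align*}
By \eqref{label} and Jensen's inequality, the set $A$ of labeled points has expected measure at least $\exp(-\xi\delta^2-hI/\xi)$. Take $\xi=\sqrt{hI}/\delta$, and fix values of the $X_\sigma$ for which $A$ has at least this measure.

On $A$, let $\omega_i(z)$ be the vertex of the probability simplex in $\mathbb R^{n+1}$ indexed by the $i$-th entry of the label. This map is $\sqrt2/\delta$-Lipschitz. Extend it to $\Omega^h$ by (F2), and set
\[
\pi_i(z)=\sum_a\omega_{i,a}(z)\,\pi^a(z_i)\in\K .
\]
Since $\K$ is bounded, $S\lesssim1/\rho+1/\delta$. At a point with label $\sigma$ we have $P_\sigma(z)>0$, so each plan $\pi_i(z)=\pi^{\sigma_i}(z_i)$ is safe. Finally, $D\omega_i=0$ almost everywhere on $A$ by (F1).
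\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
We first treat $m=h$. Write $H=hR(h,h,L)$.

\emph{Upper bound.} Take $\delta=A_0/L$ for a sufficiently large constant $A_0$, and let $L_0$ be large. Using $\pi^0$ with $\rho=\delta$ separately on each leg gives $H\lesssim hL^{-k}$. Alternatively, apply Lemma~\ref{race} with the following choices.
\begin{itemize}
\item If $k\ge3$, take $\rho=\delta$, $\chi_a=\clip(d_a/\rho-1,0,1)$, and $K_a=\rho^{-1}\one_{\{d_a<2\rho\}}$. Then we may take $I\lesssim\rho^{k-2}$.
\item If $k=1$, use the same formulas with $\rho=w/2$. Then we may take $I\lesssim1$.
\item If $k=2$, take $\rho=\delta$ and
\[
\chi_a=\min\Big\{1,\frac{\log(\max(\rho,d_a)/\rho)}{\log(w/\rho)}\Big\},\qquad K_a=\frac1{\max(\rho,d_a)\log(w/\rho)} .
\]
The inequality required of $K_a$ follows from concavity of the logarithm. By \eqref{tail}, we may take $I\lesssim1/\log L$.
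\end{itemize}
In each case $S\le L$ and $I\lesssim L^2/M$. Hence
\begin{equation}\label{upper}
H\lesssim\min\big\{hL^{-k},\sqrt{h/M}\big\}.
\end{equation}

\emph{Lower bound.} Let $\pi$ be an $h$-leg policy with $S\le L$ and failure probability $\varepsilon<1$. Define
\begin{equation}\label{cutoff}
g(z)=\clip\Big(\frac{\alpha+\eta-\max_iC(z_i,\pi_i(z))}\eta,0,1\Big),
\end{equation}
with $\eta$ as in Lemma~\ref{poincare}. We have $g=1$ when no leg fails. By (F1), almost everywhere,
\begin{equation}\label{gradient}
|\nabla g|\lesssim(1+S)\,\one_{\mathrm{fail}} .
\end{equation}

As in Agmon's decay estimates \cite{agmon}, we use an exponential test function, $\varphi=\sinh(\xi g)$. When all scenes except $z_i$ are fixed, Lemma~\ref{poincare}(i) applies to $\varphi$ and the one-leg policy $z_i\mapsto\pi_i(z)$. Integrate over the other scenes and sum over $i$. By \eqref{gradient} and the identity $\cosh^2=1+\sinh^2$, there is a constant $A_1$ such that
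\[
h\,\E\varphi^2\le A_1M\xi^2\,\E\big[(1+\varphi^2)\one_{\mathrm{fail}}\big].
\]
Choose $\xi=\sqrt{h/(A_1M)}$ and cancel $\E[\varphi^2\one_{\mathrm{fail}}]$. This leaves $(1-\varepsilon)\sinh^2\xi\le\varepsilon$, or equivalently $1/(1-\varepsilon)\ge\cosh^2\xi$. Therefore
\begin{equation}\label{lower}
H\ge2\log\cosh\xi\gtrsim\min\big\{h/M,\sqrt{h/M}\big\}.
\end{equation}

If $k\ge3$, then \eqref{lower} matches \eqref{upper}. If $k=2$, it matches when $h\ge M$ and is always within a factor of order $\log L$, while \eqref{oneleg} gives the matching bound for $h=1$.

If $k=1$, apply Lemma~\ref{poincare}(ii) to $g$ in each variable $z_i$. Writing $\nabla_i$ for the gradient in $z_i$, we obtain
\[
h(1-\varepsilon)\le h\,\E g\lesssim\sum_i\E|\nabla_ig|\le\sqrt h\,\E|\nabla g|\lesssim\sqrt h\,L\,\varepsilon .
\]
Thus $H\gtrsim\sqrt h/L$ for $h\le L^2$. For larger $h$, the same bound follows from \eqref{lower}.

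\emph{Longer missions.} Divide the $m$ legs into consecutive blocks of length $h$, with a possibly shorter last block. Treating the blocks separately respects the look-ahead and the sensitivity bound. The success probabilities multiply, so $mR(m,h,L)$ is at most a constant times $\lceil m/h\rceil$ times the right side of \eqref{upper}.

Conversely, take any admissible policy. Conditional on all scenes outside a full block, that block succeeds with probability at most $e^{-H}$. The same bound then holds conditional on the scenes of the earlier blocks alone. The scenes of blocks $1,\dots,\nu-1$ determine the outcomes of blocks $1,\dots,\nu-2$. Conditioning successively on the odd-numbered full blocks gives
\[
mR(m,h,L)\ge\big\lceil\lfloor m/h\rfloor/2\big\rceil H\ge\frac m{4h}H .
\]
This proves the bounds on $R$. The last assertion of the theorem follows from \eqref{law} with $h=1$, and from \eqref{upper} and \eqref{lower} with $h=m$.
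\end{proof}

\subsection{Proof of the Moment Bounds}

\begin{proof}[Proof of Theorem~\ref{moments}]
\emph{One leg.} For the upper bound, use $\pi^0$ with $\rho$ a small multiple of $\varepsilon^{1/k}$, and apply \eqref{tail}.

For the lower bound, let $\varepsilon(\pi)\le\varepsilon$ and $t\ge1$. By (F4) and (F2), there is a policy of sensitivity $\lesssim t$ that agrees with $\pi$ almost everywhere on $\{S^*\le t\}$. Applying \eqref{oneleg} to this policy gives
\[
\varepsilon+\Prob(S^*>t)\gtrsim t^{-k}.
\]
Hence $\Prob(S^*>t)\gtrsim t^{-k}$ for $1\le t\le c_0\varepsilon^{-1/k}$, where $c_0>0$ is a constant. By (F4),
\[
\E S^p\gtrsim\E(S^*)^p\gtrsim\int_1^{c_0\varepsilon^{-1/k}}t^{p-k-1}\,dt,
\]
which has the stated order in each case.

If $k=1$ and $\varepsilon\le1/2$, Lemma~\ref{poincare}(ii) applied to \eqref{cutoff} gives
\[
1\lesssim\E\big[|\nabla f|\one_{\mathrm{fail}}\big]\le\sqrt{\varepsilon\,\E|\nabla f|^2}.
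\]
This is the bound on the cost gradient.

\emph{Many legs with $k=1$.} Use the same blocks as above. Let $g_\nu$ be \eqref{cutoff} with the maximum restricted to block $\nu$, and let $D_\nu$ be the event that blocks $1,\dots,\nu-2$ succeed. This event does not depend on the scenes of block $\nu$. For each leg $i$ in that block, Lemma~\ref{poincare}(ii) therefore gives
\[
1-\varepsilon\le\E[\one_{D_\nu}g_\nu]\lesssim\E\big[\one_{D_\nu}|\nabla_ig_\nu|\big].
\]
Sum over all legs, and use Cauchy--Schwarz and \eqref{gradient} within each block:
\[
m(1-\varepsilon)\lesssim\sqrt h\sum_\nu\E\big[(1+S)\one_{D_\nu}\one_{\{\text{block }\nu\text{ fails}\}}\big]\le2\sqrt h\,\E\big[(1+S)\one_{\mathrm{fail}}\big].
\]
The last inequality holds because only the first failing block and the next one can contribute. Cauchy--Schwarz now gives $\E(1+S)^2\gtrsim m^2/(h\varepsilon)$. Since $m^2/h\ge1$, the same bound holds for $\E S^2$ once $\varepsilon$ is below a constant.

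For the upper bound, apply Lemma~\ref{race} to each block with the choices made above for $k=1$, now with $\delta$ a small multiple of $\varepsilon\sqrt h/m$. The probability that some block lies outside its set $A$ is at most $2\delta\sqrt{hI}\,\lceil m/h\rceil\le\varepsilon$. On that event $S\lesssim1/\delta$. Elsewhere no leg fails and $S\lesssim1$. Thus $\E S^2\lesssim1+\varepsilon/\delta^2\lesssim m^2/(h\varepsilon)$.
\end{proof}

\subsection{Proof of the LME Formula}

\begin{proof}[Proof of Theorem~\ref{lme}]
Put $L=e^{\kappa b}$ and fix $\eta>0$. Constants in this proof may depend on $b$, $\eta$, and $N$, but not on $\kappa$.

\emph{Upper bound.} Choose $N$ with $\Lambda\sqrt n/N\le\eta$. Fix a policy $\bar\pi$ whose cost is at most $\Phi(b)+jb+\eta$ on $G_N^j$ for every $j$. Define $\Psi:\Omega\to\Omega$ by \eqref{round} with the denominator $\max(\rho,d(y))$ replaced by $\rho$, and set $\pi=\bar\pi\circ\Psi$. If $\rho$ is a sufficiently large multiple of $1/L$ and $\kappa$ is large, then $\rho\le1/(2N)$ and $S\le L$.

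Let $j(z)$ be the number of coordinates with $|z_l-o_l|<\rho$. Then $\Psi(z)\in G_N^{j(z)}$ and $\Prob(j(z)=j)\lesssim L^{-j}$. Hence
\[
\E e^{\kappa f}\lesssim\sum_{j=0}^nL^{-j}e^{\kappa(\Phi(b)+jb+2\eta)}\lesssim e^{\kappa(\Phi(b)+2\eta)} .
\]
Since $\eta$ is arbitrary, the upper limit is at most $\Phi(b)$.

\emph{Lower bound.} Suppose that, for arbitrarily large $\kappa$, some policy with $S\le L$ satisfies $\mathrm{LME}_\kappa(\pi)\le\beta$. Markov's inequality gives
\[
\Prob(f>\beta+jb+\eta)\le e^{-\kappa\eta}L^{-j}.
\]
Fix any $N$. By Lemma~\ref{volume} and a union bound over $j$, the probability that $\pi_s$ has cost greater than $\beta+jb+3\eta$ on some $G_N^j$ is $\lesssim e^{-\kappa\eta}$. For large $\kappa$ this probability is less than one, so some shift satisfies
\[
\max_{0\le j\le n}\Big[\max_{z\in G_N^j}C(z,\pi_s(z))-jb\Big]\le\beta+3\eta .
\]
Since $N$ and $\eta$ are arbitrary, $\Phi(b)\le\beta$. This proves the limit formula.

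Finally, $\Phi(b)\ge\alpha_k-kb>\alpha$ for every $b<(\alpha_k-\alpha)/k$, which gives the stated lower bound on sensitivity.
\end{proof}

\end{document}
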